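# A Sharp Square-Root Threshold for Noisy Subspace Clustering on Dimensionality Reduced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for subspace clustering after random projection keep at least as many coordinates as the subspace dimension $d$, and at least order $d^2$ coordinates when the projection is CountSketch. Going below $d$ has been regarded as ill-posed, because every subspace is then mapped onto the whole target space. We show that under the semi-random model the true limit is

$$p^*=(1+\sigma^2)\sqrt{\frac{8\,d\log n}{1-a^2}},$$

where $n$ is the number of points, $\sigma$ is the level of Gaussian noise, and $a<1$ is the largest normalized subspace affinity. With $(1+\varepsilon)p^*$ rows of CountSketch, a polynomial-time algorithm clusters every point correctly. It needs a number of points that is polynomial in the number of subspaces and, for bounded $\sigma$, nearly linear in $d$. With $(1-\varepsilon)p^*$ rows, no oblivious linear projection permits exact clustering, even by an estimator that knows the subspaces. For some arrangements, no linear projection at all does.

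## 1 Introduction

Subspace clustering partitions points that lie near a union of $K$ unknown subspaces. Sparse Subspace Clustering (SSC) (Elhamifar and Vidal, 2013) and its $\ell^0$ variant represent each point by a few others. They are analyzed through the subspace detection property (SDP), which asks that each representation use only points of the correct subspace. A standard setting is the semi-random model of Soltanolkotabi and Candès (2012), studied with Gaussian noise by Wang and Xu (2016).

To save measurements, storage and time, the data are often projected to $p$ dimensions first. Heckel, Tschannen and Bölcskei (2017) show under the semi-random model that SSC and two related methods tolerate $p$ of the order of the subspace dimension $d$, up to logarithmic factors. They describe this order as optimal, since further reduction makes the problem ill-posed. Wang, Wang and Singh (2019) treat deterministic data and general subspace embeddings. Yang and Li (2022) study noisy $\ell^0$-SSC after randomized low-rank approximation or CountSketch, a projection with one nonzero entry per column. Their CountSketch guarantee takes $p$ quadratic in the rank of the clean data.

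All of these analyses preserve the subspaces in order to preserve the clusters. We ask how small $p$ can be if only the clusters must survive. When $p\ll d$, the projected subspaces do coincide, but the projected *distributions* differ. After scaling, their covariances differ by about $d^{-1/2}$ in each of $p^2$ entries. These differences together identify the cluster of a single point once $p^2/d$ exceeds a multiple of $\log n$. We determine that multiple, show that CountSketch attains it, and show how to learn the covariances efficiently without labels.

### 1.1 Notations

The ambient dimension is $D$ and the subspace dimension is $d$. The subspace $\mathcal S_k$ has orthonormal basis $U_k$ and projector $\Pi_k=U_kU_k^\top$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a random variable, $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$, and for a random vector or matrix $|X|$ is replaced by $\|X\|_2$. We write $\mathcal{CN}(0,I)$ for the complex Gaussian law with $\mathbb E\zeta\zeta^*=I$ and $\mathbb E\zeta\zeta^\top=0$. Logarithms are natural.

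### 1.2 Contributions

**Table 1.** Rows used by guarantees for subspace clustering on projected data.

| Work | Projection | Rows $p$ | Data | Conclusion |
|---|---|---|---|---|
| Heckel et al. (2017) | Johnson–Lindenstrauss | $\gtrsim d$ | semi-random | SDP |
| Wang et al. (2019) | Gaussian; CountSketch | $\gtrsim d$; $\gtrsim d^2$ | deterministic or semi-random | SDP |
| Yang and Li (2022) | CountSketch | $\gtrsim(\text{rank of clean data})^2$ | deterministic | SDP at a global optimum |
| Theorem 3.1 | CountSketch | $(1+\varepsilon)p^*$ | semi-random | exact clustering in polynomial time |
| Theorem 3.2 | any oblivious linear map | $(1-\varepsilon)p^*$ | semi-random | exact clustering is impossible |

First, we find the threshold for linear dimensionality reduction, including its constant. For bounded $\sigma$ and polynomial $n$, it is $\Theta(\sqrt{d\log d})$. In the regime $n=\exp(d^\tau)$ considered by Yang and Li, it is $\Theta(d^{(1+\tau)/2})$. CountSketch needs order $d^2$ rows to be a subspace embedding (Nelson and Nguyen, 2013), yet for clustering it is as good as any oblivious linear map.

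Second, we cluster centered Gaussians with nearly identity covariances at Frobenius separation $4\sqrt{\log n}$, up to an arbitrarily small relative margin, with time and sample size polynomial in $K$ (Theorem 4.2). Anderson et al. (2024) handle far more general centered mixtures, but their bounds on time and separation are not of this form.

Our algorithm builds on two ideas of Liu and Li (2022): construct high-order moment spaces one degree at a time, and use them to test whether two points share a component. Diakonikolas and Kane (2025) generalized that technique. Both works use estimates of parameter tensors of low rank. Mixtures that differ in covariance yield only symmetrizations of such tensors, which do not have low rank. We work instead with holomorphic polynomials of $z+\mathrm iz'$, for a pair of points $z,z'$, and prove that a suitable moment form has few large eigenvalues.

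## 2 Problem Setup

Let $\mathcal S_1,\dots,\mathcal S_K\subseteq\mathbb R^D$ be fixed subspaces of dimension $d$, with $K\ge2$. Point $i\in[n]$ has an unknown label $\ell_i\in[K]$, and $n_k$ points have label $k$. Under the **noisy semi-random model**,

$$x_i=y_i+\frac{\sigma}{\sqrt D}\,g_i ,$$

where $y_i$ is uniform on the unit sphere of $\mathcal S_{\ell_i}$, $g_i\sim\mathcal N(0,I_D)$, and all these vectors are independent. We observe a matrix $P\in\mathbb R^{p\times D}$ and the vectors $Px_1,\dots,Px_n$. The values $d$ and $\sigma\ge 0$ are known. **Exact clustering** means recovering the partition of $[n]$ induced by the labels.

**Definition 2.1** (Subspace affinity). The affinity is $\operatorname{aff}(\mathcal S_k,\mathcal S_l)=\|U_k^\top U_l\|_F\in[0,\sqrt d]$. It satisfies

$$\|\Pi_k-\Pi_l\|_F^2=2\big(d-\operatorname{aff}(\mathcal S_k,\mathcal S_l)^2\big).\tag{1}$$

**Definition 2.2** (Admissible projection). A random matrix $P$, independent of the data, is admissible if its columns $\phi_1,\dots,\phi_D$ are i.i.d. unit vectors, $\phi_i$ and $-\phi_i$ have the same law, and $\mathbb E\phi_i\phi_i^\top=I/p$.

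CountSketch (Charikar, Chen and Farach-Colton, 2004), whose columns are uniform on $\{\pm e_1,\dots,\pm e_p\}$, is admissible. So are normalized random sign matrices with any fixed number of uniformly placed nonzero entries per column.

Fix $a\in[0,1)$ and $\varepsilon\in(0,1/2)$. We let $d\to\infty$, and allow $D,K,n,\sigma$ to depend on $d$. Throughout Section 3 we assume

$$p^*:=(1+\sigma^2)\sqrt{\frac{8d\log n}{1-a^2}}\le d^{1-\varepsilon},\qquad n\ge (p^*)^{2+\varepsilon},\qquad K\le d^{1/\varepsilon}.\tag{2}$$

The first condition places the threshold below the subspace dimension. It implies $\log n\le d^{1-2\varepsilon}$.

## 3 Analysis for Subspace Clustering on Dimensionality Reduced Data

### 3.1 Above the Threshold

**Theorem 3.1** (Exact clustering holds above $p^*$). There is $c=c(a,\varepsilon)>0$ with the following property. Suppose that (2) holds, that $n_k\ge n^{1-c}$ for every $k$, and that

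$$\max_{k\ne l}\operatorname{aff}(\mathcal S_k,\mathcal S_l)\le a\sqrt d .$$

Let $P$ be CountSketch, or any admissible projection, with $p=\lceil(1+\varepsilon)p^*\rceil$ rows. Then the method of Section 4 runs in polynomial time and achieves exact clustering with probability $1-o(1)$.

The subspaces may intersect in a constant fraction of their dimensions, span $\mathbb R^D$, or be aligned with the coordinate axes. The noise may have much larger norm than the signal.

### 3.2 Below the Threshold

**Theorem 3.2** (Exact clustering fails below $p^*$). Suppose that (2) holds, $p\le(1-\varepsilon)p^*$, $K\le n^{\varepsilon/3}$, and the labels are i.i.d. uniform on $[K]$. In both cases below, every estimator achieves exact clustering with probability $o(1)$, even if it is given the subspaces.

1. *Oblivious projections.* Take any law for $P$, independent of the data, and any arrangement containing a pair with affinity $a\sqrt d$. The conclusion holds for some rotation of this arrangement.
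2. *All projections.* Let $a>0$, $D=\lceil4d/a^2\rceil$ and $K=2d^2$. There is one arrangement, with all affinities at most $a\sqrt d$, for which the conclusion holds uniformly over all fixed $P\in\mathbb R^{p\times D}$.

**Remark 3.3** (The theorems match). If $K\le n^c/2$, uniform labels satisfy $n_k\ge n^{1-c}$ for all $k$ with probability $1-o(1)$. The two theorems then concern the same instances. Case 2 covers projections designed from the true subspaces, as well as principal components or randomized low-rank approximations computed from an independent sample.

**Remark 3.4** (The noise cannot be arbitrary). Theorem 3.1 fails for bounded noise that may depend on $P$, even if its norm tends to zero. To see this, put $\Sigma_k=(p/d)P\Pi_kP^\top$ and write $PU_k=\sqrt{d/p}\,\Sigma_k^{1/2}V_k$, where $V_k$ has orthonormal rows. To the point $y=U_ku$, add

$$\nu=U_kV_k^\top(\Sigma_k^{-1/2}-I)V_ku .$$

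Lemma 4.1 below gives $\|\nu\|_2=o(1)$. However, $P(y+\nu)=\sqrt{d/p}\,V_ku$, whose law does not depend on $k$.

## 4 Exact Clustering Below the Subspace Dimension

### 4.1 Method

We first turn the projected points into Gaussian vectors. Let $\bar\rho^2=1+9\sqrt{\log n/d}$. Draw independent $\rho_i\ge0$ with $d\rho_i^2\sim\chi_d^2$ and $g_i'\sim\mathcal N(0,I_D)$, and set

$$z_i=\sqrt{\frac{p}{1+\bar\rho^2\sigma^2}}\left(\rho_iPx_i+\sigma\sqrt{\frac{(\bar\rho^2-\rho_i^2)_+}{D}}\;Pg_i'\right).\tag{3}$$

We then learn a test for whether two points share a label. The test gives estimates of the class covariances, and these estimates label all the points.

The test uses the following observation. For independent $z\sim\mathcal N(0,\Sigma_k)$ and $z'\sim\mathcal N(0,\Sigma_l)$, put

$$w=\frac{z+\mathrm iz'}{\sqrt2},\qquad\text{so that}\qquad \mathbb E\,ww^\top=Q_{kl}:=\frac{\Sigma_k-\Sigma_l}{2}.\tag{4}$$

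If $k=l$, every homogeneous holomorphic polynomial of positive degree has mean zero at $w$. If $k\ne l$, the polynomial $(w^\top Q_{kl}w)^t$ is very large. We construct a small space that nearly contains all of these unknown polynomials.

### 4.2 Very Sparse Random Projections

The next lemma takes the place of the subspace embedding property.

**Lemma 4.1** (Admissible projections preserve distances between projectors). Suppose that $\sqrt d\le p\le2d^{1-\varepsilon}$ and $P$ is admissible. For every fixed $b>0$ and all large $d$, each statement below holds with probability at least $1-d^{-b}$.

1. For a fixed $A\succeq0$ with $\operatorname{tr}A=1$ and $\|A\|_2\le1/d$, we have $\|pPAP^\top-I\|_2\le d^{-\varepsilon/4}$.
2. For a fixed pair of subspaces with affinity at most $a\sqrt d$,
$$\left|\frac{\|P(\Pi_k-\Pi_l)P^\top\|_F^2}{\|\Pi_k-\Pi_l\|_F^2}-1\right|\le d^{-1/8}.$$

### 4.3 The Algorithm

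Fix $\gamma\in(0,1)$ and $\Lambda\ge32$. Put $C_1=8e^3\Lambda^2$ and $C_2=e(8\Lambda C_1)^{2/\gamma}$. Let $\eta>0$ be sufficiently small in terms of $\gamma$ and $\Lambda$, and define

$$\kappa=p^{-\gamma},\quad t=\lceil\eta\log n\rceil,\quad\alpha=C_1^{-t},\quad L_s=\frac{(\log n)^s}{s!},\quad N=\lceil n^{1-\gamma/6}\rceil .$$

Polynomials have complex coefficients and variables $w_1,\dots,w_p$. A *fresh* point is drawn uniformly from the points not yet used.

**Algorithm 1** (Covariance estimation without labels).

1. Let $\mathcal V_0$ be the space of constant polynomials.
2. For $s=1,\dots,t$:
   - Let $\mathcal U_s=\operatorname{span}\{w_iw_jf: i,j\in[p],\ f\in\mathcal V_{s-1}\}$.
   - Take $N$ fresh pairs of points. For each pair, form $w$ as in (4), and draw independent $\zeta\sim\mathcal{CN}(0,I)$ and $\xi\sim\mathcal{CN}(0,(1-\kappa)I)$.
   - On $\mathcal U_s$, let $\widehat G_s(f,g)$ be the average of $f(\zeta)\overline{g(\zeta)}$. Let $\widehat M_s$ be the Hermitian part of the form given by the average of $f(w+\xi)\overline{g(w-\xi)}$.
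   - Let $\mathcal V_s$ be spanned by the eigenvectors of $\widehat M_s$, relative to $\widehat G_s$, whose eigenvalues exceed $\alpha L_s$. Abort if $\dim\mathcal V_s>C_2^t$.
3. Call two points *linked* if their vector $w$ satisfies
$$T(w):=\max_{0\ne f\in\mathcal V_t}\frac{|f(w)|^2}{\widehat G_t(f,f)}<\frac{L_t}{8\Lambda^t}.$$
4. Take $\lceil e^{t/4}\rceil$ fresh points. Choose one representative from each connected component of their graph of links.
5. Take $N$ fresh points. For each representative, output the average of $zz^\top$ over those points $z$ linked to it.

**Algorithm 2** (Exact clustering).

1. Run Algorithm 1 twice, on disjoint sets of points. Match each output of the first run to the nearest output of the second in Frobenius norm.
2. Give each $z_i$ the label $\arg\min_k\|z_iz_i^\top-\widehat\Sigma_k\|_F$, using the outputs $\widehat\Sigma_k$ of a run that did not use $z_i$.

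**Theorem 4.2** (Exact clustering of nearly isotropic centered Gaussians). Let $p\to\infty$ and $n\ge p^{2+\gamma}$. Let $z_i\sim\mathcal N(0,\Sigma_{\ell_i})$ be independent vectors in $\mathbb R^p$, with $n_k\ge n^{1-\eta/16}$ for every $k$. Suppose that for all $k\ne l$,

$$\|\Sigma_k-I\|_2\le p^{-\gamma},\qquad16(1+\gamma)\log n\le\|\Sigma_k-\Sigma_l\|_F^2\le\Lambda\log n .\tag{5}$$

Then Algorithm 2 achieves exact clustering with probability $1-o(1)$.

### 4.4 Time Complexity

We count real arithmetic operations and Gaussian draws, and charge $O(m^3)$ for an $m\times m$ Hermitian eigendecomposition.

No polynomial is expanded into monomials. A basis of $\mathcal V_s$ is stored through its coefficients in the products $w_iw_jf$, where $f$ runs over the stored basis of $\mathcal V_{s-1}$. Dependencies among these products are removed by discarding the kernel of their $\widehat G_s$-Gram matrix. On the event (11) below, this removes exactly the polynomial identities.

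For small $\eta$ there are at most $p^2C_2^t\le N$ products. Evaluating all bases at one point costs $O(tp^2C_2^{2t})$, and forming and diagonalizing the matrices in one round costs $O(N^3)$. Algorithm 2 therefore takes $O(n^3)$ operations. It does not need to know $K$.

## 5 Conclusion

Under the noisy semi-random model, clusters survive projection to about the square root of the subspace dimension. The threshold $p^*$ is sharp, and CountSketch attains it in polynomial time.

The results are asymptotic, the exponent $c$ is small, and we make no claim about practical performance. The method is not self-expressive, so we do not claim that $\ell^0$-SSC itself works at this dimension. We leave open the threshold for $n\ll d$ and for normalized affinities tending to one.

# Appendix

## A Proofs

We use the Burkholder, Kahane–Khintchine and Gaussian Poincaré inequalities, together with four other standard facts.

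**(F1)** For i.i.d. standard Gaussians $g_i$, a real vector $\lambda$ and $x>0$,
$$\Pr\Big[\sum_i\lambda_i(g_i^2-1)\ge x\Big]\le\exp\Big(-\frac{x^2}{4\|\lambda\|_2^2+4\|\lambda\|_\infty x}\Big)$$
(Boucheron et al., 2013, Chapter 2). In particular, $\Pr[|\chi_m^2-m|\ge9\sqrt{m\log n}]\le2n^{-2}$ when $\log n\le m$.

**(F2)** Let $S_i$ be independent mean-zero matrices of size at most $m\times m$, where $m\ge3$. Let $v=\max\{\|\sum\mathbb ES_iS_i^*\|_2,\|\sum\mathbb ES_i^*S_i\|_2\}$. For $r\ge2$,
$$\Big\|\sum_iS_i\Big\|_{L^r}\le C_r\log m\,\Big(\sqrt v+\big\|\max_i\|S_i\|_2\big\|_{L^r}\Big).$$
This follows from Theorem A.1 of Chen et al. (2012) by symmetrization and Hermitian dilation.

**(F3)** A real polynomial $f$ of degree at most $2t$ in jointly Gaussian variables satisfies $\|f\|_{L^{2r}}\le(2r-1)^t\|f\|_{L^2}$ for $r\geq1$ (Janson, 1997, Chapter 5).

**(F4)** For $m$ draws from an urn with $n$ balls of $K$ colors, the color sequences with and without replacement are within total variation distance $2Km/n$ (Diaconis and Freedman, 1980, Theorem 4).

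### A.1 Proof of Lemma 4.1

Fix $r\ge2$. Constants $C$ in this proof depend only on $r$ and $a$.

*Part 1.* Put $X=\|pPAP^\top-I\|_{L^r}$, which is finite. We have

$$pPAP^\top-I=\sum_iA_{ii}(p\phi_i\phi_i^\top-I)+p\sum_{i\ne j}A_{ij}\phi_i\phi_j^\top .$$

Each term of the first sum has norm at most $p/d$, and its variance parameter is $v=(p-1)\sum A_{ii}^2\le p/d$. By (F2), this sum has $L^r$ norm at most $C\log d\sqrt{p/d}$.

We decouple the second sum. Let $P'$ be an independent copy of $P$, and let $\mathcal I$ be a uniform subset of $[D]$. Then

$$\sum_{i\ne j}A_{ij}\phi_i\phi_j^\top=4\,\mathbb E_{\mathcal I}\sum_{i\in \mathcal I,\,j\notin \mathcal I}A_{ij}\phi_i\phi_j^\top .$$

For fixed $\mathcal I$, the inner sum has the law of the conditional expectation of $PAP'^\top$ given $(\phi_i)_{i\in \mathcal I}$ and $(\phi'_j)_{j\notin \mathcal I}$. By Jensen's inequality, the left side has $L^r$ norm at most $4\|PAP'^\top\|_{L^r}$.

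Condition on $P'$ and write $PAP'^\top=\sum_i\phi_ih_i^\top$ with $h_i=P'Ae_i$. Since $\sum h_ih_i^\top=P'A^2P'^\top$, both $v$ and $\max_i\|h_i\|_2^2$ are at most

$$\|P'A^2P'^\top\|_2\le\|P'AP'^\top\|_2/d .$$

Applying (F2) and then integrating over $P'$ gives

$$X\le C\log d\sqrt{p/d}\,\big(1+\sqrt{1+X}\big).$$

The prefactor tends to zero, so for large $d$,

$$\|pPAP^\top-I\|_{L^r}\le C\log d\sqrt{p/d}.\tag{6}$$

Markov's inequality with a large fixed $r$ proves Part 1.

*Part 2.* Let $B=(\Pi_k-\Pi_l)/d$, $Z=PBP^\top$ and $F=\|Z\|_F^2$. In the expansion

$$F=\sum_{i,j,i',j'} B_{ij}B_{i'j'}\langle\phi_i,\phi_{i'}\rangle\langle\phi_j,\phi_{j'}\rangle,$$

a term has mean zero unless its indices pair up. Using $\mathbb E\langle\phi_i,\phi_j\rangle^2=1/p$ for $i\ne j$ and $\operatorname{tr}B=0$, we obtain

$$\mathbb EF=\|B\|_F^2+\frac1p\Big(\sum_{i\ne j}B_{ij}^2-\sum_iB_{ii}^2\Big).$$

Thus $|\mathbb EF-\|B\|_F^2|\le\|B\|_F^2/p$.

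Let $Z^{(i)}$ and $F^{(i)}$ be obtained by resampling $\phi_i$, and put $b_i=\sum_{j\ne i}B_{ij}\phi_j$. The nuclear norm of $Z-Z^{(i)}$ is at most $4\|b_i\|_2+2|B_{ii}|$. Hence

$$|F-F^{(i)}|\le\big(4\|b_i\|_2+2|B_{ii}|\big)\big(\|Z\|_2+\|Z^{(i)}\|_2\big).$$

The Kahane–Khintchine inequality gives $\|b_i\|_{L^{2r}}\le C\|Be_i\|_2$. Applying (6) to $\Pi_k/d$ and $\Pi_l/d$ gives $\|Z\|_{L^{2r}}\le C\log d/\sqrt{pd}$.

The martingale differences of $F$ are $\mathbb E[F-F^{(i)}\mid\phi_1,\dots,\phi_i]$. The Burkholder and Minkowski inequalities therefore yield

$$\|F-\mathbb EF\|_{L^r}\le C\Big(\sum_i\|F-F^{(i)}\|_{L^r}^2\Big)^{1/2}\le\frac{C\|B\|_F\log d}{\sqrt{pd}}\le\frac{C\log d}{\sqrt p}\|B\|_F^2 .$$

The last step uses $\|B\|_F^2\ge2(1-a^2)/d$. Since $p\ge\sqrt d$, Markov's inequality with a large fixed $r$ proves Part 2. ∎

### A.2 Lemmas for Theorem 4.2

In this subsection, fresh points are i.i.d. from the mixture with weights $\pi_k=n_k/n$. Section A.3 removes this convention.

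All statements are for sufficiently large $p$. Constants $C$ may depend on $\gamma$ and $\Lambda$, but **not on $\eta$**. The parameters satisfy

$$\pi_k\ge e^{-t/16},\quad K\le e^{t/16},\quad t\le2\eta\log n,\quad 1\le L_1\le\dots\le L_t,\quad(2\eta)^{-t}\le L_t\le(e/\eta)^t .$$

Equip polynomials with the inner product $\langle f,g\rangle=\mathbb Ef(\zeta)\overline{g(\zeta)}$, where $\zeta\sim\mathcal{CN}(0,I)$, and write $\|f\|$ for its norm (Bargmann, 1961). This inner product is unitarily invariant, distinct monomials are orthogonal, and multiplication by $w_i$ is adjoint to $\partial_i$.

Let $\mathcal H_s$ be the space of homogeneous polynomials of degree $2s$, so that $\mathcal V_s\subseteq\mathcal U_s\subseteq\mathcal H_s$. For $Q=Q_{kl}$, define

$$q(w)=w^\top Qw,\qquad\Delta=\sum_{i,j}Q_{ij}\partial_i\partial_j,\qquad\psi_s=\frac{q^s}{2^ss!}.$$

The operator $\Delta$ is adjoint to multiplication by $q$. By (5), $\|Q\|_2\le\kappa$. For $k\ne l$, the number $R=\|Q\|_F$ satisfies $4\log n\le R^2\le(\Lambda/4)\log n$.

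**Lemma A.1** (Multiplication by $q$). For $1\le s\le t$,

$$\|qf\|^2\le\Lambda s\log n\,\|f\|^2\qquad(f\in\mathcal H_{s-1}).\tag{7}$$

Consequently $\|\psi_s\|^2\le\Lambda^sL_s$, and

$$\|e^{\Delta/2}f\|^2\le(2\Lambda)^sL_s\|f\|^2\qquad(f\in\mathcal H_s).\tag{8}$$

*Proof.* The case $k=l$ is trivial, so let $k\ne l$. The product rule gives

$$\Delta(qf)=q\Delta f+4(Q^2w)^\top\nabla f+2R^2f .$$

Take the inner product with $f\in\mathcal H_{s-1}$, and use $\sum_i\|\partial_if\|^2=2(s-1)\|f\|^2$. This gives

$$\|qf\|^2\le\|\Delta f\|^2+\big(8(s-1)\kappa^2+2R^2\big)\|f\|^2 .$$

Let $\beta_s$ be the squared norm of multiplication by $q$ from $\mathcal H_{s-1}$ to $\mathcal H_s$, and let $\beta_0=0$. By adjointness, $\beta_s\le\beta_{s-1}+8(s-1)\kappa^2+2R^2$. Since $4t\kappa^2\le R^2$,

$$\beta_s\le2sR^2+4s(s-1)\kappa^2\le3sR^2 .$$

This proves (7). The bound on $\psi_s$ follows from $\psi_s=q\psi_{s-1}/(2s)$.

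For $f\in\mathcal H_s$, the polynomials $\Delta^jf$ have different degrees. Hence

$$\|e^{\Delta/2}f\|^2=\sum_{j=0}^s\frac{\|\Delta^jf\|^2}{4^j(j!)^2}\le\sum_{j=0}^s\binom sj\Lambda^jL_j\|f\|^2\le(1+\Lambda)^sL_s\|f\|^2 .\qquad∎$$

Let $\mathbb E_{kl}$ denote expectation given that a pair has labels $(k,l)$. Define

$$M_{kl}(f,g)=\mathbb E_{kl}\,f(w+\xi)\overline{g(w-\xi)},\qquad M=\sum_{k,l}\pi_k\pi_lM_{kl}.$$

**Lemma A.2** (The moment form). Each $M_{kl}$ is Hermitian and positive semidefinite. Let $f\in\mathcal H_s$ with $s\le t$, and let $F_j^{kl}$ be the degree-$j$ part of $e^{\Delta/2}f$. Then

$$|\langle f,\psi_s\rangle|^2\le M_{kl}(f,f)\le\sum_j(2\kappa)^j\|F_j^{kl}\|^2 .\tag{9}$$

For each $u\in\{w,w+\xi,w-\xi\}$,

$$\mathbb E_{kl}|f(u)|^2\le(8\Lambda)^sL_s\|f\|^2,\qquad\mathbb E_{kk}|f(u)|^2\le4^s\|f\|^2 .\tag{10}$$

*Proof.* Let $u,v$ be centered, jointly Gaussian complex vectors. Suppose $\mathbb Euu^\top=\mathbb Evv^\top=Q$ and $\mathbb Euv^*=H$, with $H$ real and positive semidefinite. Then all polynomials $f,g$ satisfy Wick's formula

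$$\mathbb Ef(u)\overline{g(v)}=\big\langle(e^{\Delta/2}f)\circ H^{1/2},\,(e^{\Delta/2}g)\circ H^{1/2}\big\rangle .$$

Indeed, for $f=e^{x^\top w}$ and $g=e^{y^\top w}$, both sides equal $\exp(\frac12x^\top Qx+\frac12\bar y^\top Q\bar y+x^\top H\bar y)$. Comparing Taylor coefficients proves the formula.

Diagonalizing $H$ shows that $\|F\circ H^{1/2}\|^2\le\|H\|_2^j\|F\|^2$ for every homogeneous $F$ of degree $j$.

For $u=w+\xi$ and $v=w-\xi$, we have $H=\frac12(\Sigma_k+\Sigma_l)-(1-\kappa)I$, so $0\preceq H\preceq2\kappa I$. This gives positivity and the upper bound in (9). The lower bound is the contribution of the constant term $F_0^{kl}=\langle f,\psi_s\rangle$.

For (10), take $v=u$, so that $\|H\|_2\le2$. Apply (8) for the first bound, and use $\Delta=0$ for the second. ∎

**Lemma A.3** (Estimating the forms). Let $\eta$ be sufficiently small. Condition on the first $s-1$ rounds, and suppose $\dim\mathcal V_{s-1}\le C_2^t$. With probability $1-O(n^{-\gamma/24}\log n)$, all $f,g\in\mathcal U_s$ satisfy

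$$|\widehat G_s(f,g)-\langle f,g\rangle|\le\frac\alpha4\|f\|\|g\|,\qquad|\widehat M_s(f,g)-M(f,g)|\le\frac\alpha4\|f\|\|g\| .\tag{11}$$

*Proof.* Let $f_1,\dots,f_m$ be an orthonormal basis of $\mathcal U_s$. Since $p^2\le n^{1-\gamma/3}$, we have $m/N\le C_2^tn^{-\gamma/6}$.

Put $X=(f_j(w+\xi))_j$, $Y=(f_j(w-\xi))_j$ and $r=\lceil12/\gamma\rceil$. Apply (F3) to real and imaginary parts, conditionally on the labels. Together with (10), this gives

$$\|f(w\pm\xi)\|_{L^{2r}}^2\le \Gamma:=C^tL_t\qquad\text{for every unit }f\in\mathcal U_s .$$

The Minkowski and Cauchy–Schwarz inequalities now imply

$$\|XY^*\|_{L^r}\le m\Gamma,\qquad\big\|\mathbb E\|Y\|_2^2XX^*\big\|_2\le m\Gamma^2,\qquad\big\|\mathbb E\|X\|_2^2YY^*\big\|_2\le m\Gamma^2 .$$

By (F2), the average of $N$ independent copies of $XY^*$ has expected spectral error at most

$$C\Gamma\log n\,\Big(\sqrt{m/N}+N^{1/r}m/N\Big)\le C^tL_t\,n^{-\gamma/12}\log n .$$

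Taking the Hermitian part does not increase the error. The same argument applies to $\widehat G_s$, with $X=Y=(f_j(\zeta))_j$.

Finally, for small $\eta$,

$$C^tL_t/\alpha\le(CC_1e/\eta)^{2\eta\log n}\le n^{\gamma/24}.$$

Markov's inequality completes the proof. ∎

**Lemma A.4** (The spaces stay small). If (11) holds in round $s$, then $\dim\mathcal V_s\le C_2^t$.

*Proof.* Define the real number $J>0$ by $(2\kappa)^J(2\Lambda)^t=\alpha/4$. Let $\mathcal Z$ consist of those $f\in\mathcal H_s$ with $F_j^{kl}=0$ for all $k,l$ and all $j\le J$. Its codimension is at most $K^2(p+1)^J$. Since $(p+1)^{\gamma/2}\le1/(2\kappa)$,

$$K^2(p+1)^J\le e^{t/8}\big(4(2\Lambda C_1)^t\big)^{2/\gamma}\le C_2^t .$$

For $f\in\mathcal Z\cap\mathcal U_s$, (8) and (9) give $M(f,f)\le\alpha L_s\|f\|^2/4$. By (11),

$$\widehat M_s(f,f)\le\alpha L_s\|f\|^2/2\le\alpha L_s\widehat G_s(f,f).$$

Every nonzero $f\in\mathcal V_s$ violates this inequality. Thus $\mathcal V_s\cap\mathcal Z=\{0\}$, which proves the lemma. ∎

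By induction, Lemmas A.3 and A.4 show that, with probability $1-o(1)$, the algorithm does not abort and (11) holds in every round. For the next two lemmas, fix an outcome of these rounds with this property.

**Lemma A.5** (The spaces nearly contain the signal). For every $k\ne l$,

$$\operatorname{dist}(\psi_t,\mathcal V_t)^2\le25t^2(e\Lambda/C_1)^tL_t .$$

*Proof.* Put $\delta_s=\operatorname{dist}(\psi_s,\mathcal V_s)/\sqrt{\Lambda^sL_s}$, so that $\delta_0=0$. Let $\psi'$ be the orthogonal projection of $\psi_s$ onto $\mathcal U_s$. Since $q\mathcal V_{s-1}\subseteq\mathcal U_s$ and $\psi_s=q\psi_{s-1}/(2s)$, inequality (7) gives

$$\|\psi_s-\psi'\|\le\delta_{s-1}\sqrt{\Lambda^sL_s}.$$

Write $\psi'=f+g$, where $f\in\mathcal V_s$ and $g$ lies in the span of the discarded eigenvectors. Then $\widehat G_s(g,f)=0$. By (11), $M(g,g)\le2\alpha L_s\|g\|^2$. Positivity of all the forms $M_{k'l'}$, together with (9), implies

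$$|\langle g,\psi'\rangle|^2=|\langle g,\psi_s\rangle|^2\le\frac{M(g,g)}{\pi_k\pi_l}\le2e^t\alpha L_s\|g\|^2 .$$

Using (11) again,

$$\tfrac12\|g\|^2\le\widehat G_s(g,g)=\widehat G_s(g,\psi')\le|\langle g,\psi'\rangle|+\alpha\|g\|\|\psi_s\| .$$

These two bounds give $\|g\|\le5(e/C_1)^{t/2}\sqrt{\Lambda^sL_s}$. Hence $\delta_s\le\delta_{s-1}+5(e/C_1)^{t/2}$. Summing over $s$ proves the lemma. ∎

**Lemma A.6** (The pair test). Let $\eta$ be sufficiently small, and take two independent points with labels $k$ and $l$. With probability at least $1-e^{-t}$, they are linked if $k=l$ and not linked if $k\ne l$.

*Proof.* Suppose first that $k=l$. By (11), $T(w)\le2\sum_j|f_j(w)|^2$ for an orthonormal basis $(f_j)$ of $\mathcal V_t$. By (10) and Lemma A.4, $\mathbb E_{kk}T(w)\le2(4C_2)^t$. The error probability is therefore at most

$$16(4C_2\Lambda)^t/L_t\le16(8C_2\Lambda\eta)^t\le e^{-t}.$$

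The last step holds for small $\eta$ because $C_2$ does not depend on $\eta$.

Now suppose that $k\ne l$. The variable $\operatorname{Re}q(w)=\frac12(z^\top Qz-z'^\top Qz')$ has mean $R^2$. Its centered version has the form in (F1), with $\|\lambda\|_2\le R$ and $\|\lambda\|_\infty\le\kappa$. Thus $|q(w)|\ge R^2/2$ except with probability $e^{-R^2/20}\le n^{-1/5}$. On this event,

$$|\psi_t(w)|\ge(R^2/4)^t/t!\ge L_t .$$

Let $f$ be the orthogonal projection of $\psi_t$ onto $\mathcal V_t$. By (10), Lemma A.5 and the choice of $C_1$,

$$\mathbb E_{kl}|f(w)-\psi_t(w)|^2\le25t^2(8e\Lambda^2/C_1)^tL_t^2=25t^2e^{-2t}L_t^2 .$$

Hence $|f(w)|\ge L_t/2$ except with probability $n^{-1/5}+100t^2e^{-2t}\le e^{-t}$. Also, $\widehat G_t(f,f)\le2\|\psi_t\|^2\le2\Lambda^tL_t$. Together these give $T(w)\ge L_t/(8\Lambda^t)$. ∎

### A.3 Proof of Theorem 4.2

*Representatives.* We continue with i.i.d. fresh points. Let $n_0=\lceil e^{t/4}\rceil$. The points in Step 4 of Algorithm 1 have the following three properties with probability $1-o(1)$.

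- Every pair is tested correctly. This fails with probability at most $n_0^2e^{-t}$.
- Every label occurs. This fails with probability at most $K\exp(-n_0e^{-t/16})$.
- For each of these points, the conditional error probability of the test against a fresh point is at most $e^{-t/2}$. By Markov's inequality, this fails with probability at most $n_0e^{-t/2}$.

Condition on such points. There is then exactly one representative of each label.

*Covariances.* For a fresh point $z$ with label $\ell$, let $\chi$ indicate that $z$ is linked to the representative of label $k$. Put $\Psi=zz^\top-\Sigma_k$. Writing $\widehat{\mathbb E}$ for the average over the points in Step 5, we have

$$\widehat\Sigma_k-\Sigma_k=\widehat{\mathbb E}[\chi\Psi]\,/\,\widehat{\mathbb E}[\chi].$$

For every symmetric $E$ with $\|E\|_F=1$, (5) gives

$$\mathbb E\operatorname{tr}(E\Psi)^2\le2(1+\kappa)^2+\Lambda\log n\le2\Lambda\log n .$$

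We also have $\mathbb E[1_{\ell=k}\Psi]=0$ and $\Pr[\chi\ne1_{\ell=k}]\le e^{-t/2}$. By Cauchy–Schwarz, $\|\mathbb E\chi\Psi\|_F\le e^{-t/4}\sqrt{2\Lambda\log n}$. Moreover, for small $\eta$,

$$\mathbb E\|\widehat{\mathbb E}\chi\Psi-\mathbb E\chi\Psi\|_F^2\le\frac{2\Lambda p^2\log n}{N}\le e^{-t},\qquad\operatorname{Var}(\widehat{\mathbb E}\chi)\le e^{-t}.$$

With probability at least $1-2Ke^{-t/2}$, both sampling errors are at most $e^{-t/4}$ for every $k$. In that case $\widehat{\mathbb E}\chi\ge e^{-t/16}/2$, and

$$\max_k\|\widehat\Sigma_k-\Sigma_k\|_F=O\big(e^{-3t/16}\sqrt{\log n}\big)=o(1).\tag{12}$$

*Sampling without replacement.* Each run uses $O(tN)$ points, and $KtN/n\to0$ for small $\eta$. By (F4), (12) holds with probability $1-o(1)$ for both actual runs. Their outputs are then matched correctly.

*Labels.* Condition on a run satisfying (12), and let $z\sim\mathcal N(0,\Sigma_k)$ be a point it did not use. For $l\ne k$, put $B=\widehat\Sigma_k-\widehat\Sigma_l$. Then

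$$\|zz^\top-\widehat\Sigma_l\|_F^2-\|zz^\top-\widehat\Sigma_k\|_F^2=2\operatorname{tr}\big(B(zz^\top-\widehat\Sigma_k)\big)+\|B\|_F^2 .$$

This is nonpositive only if $z^\top Bz-\mathbb Ez^\top Bz\le-(\frac12-o(1))\|B\|_F^2$. Apply (F1) with $\|\lambda\|_2\le(1+\kappa)\|B\|_F$ and $\|\lambda\|_\infty=o(1)$. The probability is at most

$$\exp\big(-(1-o(1))\|B\|_F^2/16\big)\le n^{-1-\gamma+o(1)}.$$

A union bound over the at most $nK\le n^{1+\eta/16}$ choices of a point and a wrong label completes the proof. ∎

### A.4 Proof of Theorem 3.1

By (F1), all $\rho_i\le\bar\rho$ with probability at least $1-2/n$. The vector $\rho_iy_i$ has law $\mathcal N(0,\Pi_{\ell_i}/d)$. Given $y_i$ and any value $\rho_i\le\bar\rho$, the vector $\rho_ig_i+\sqrt{\bar\rho^2-\rho_i^2}\,g_i'$ has law $\mathcal N(0,\bar\rho^2I)$.

Therefore, given $P$, the sample (3) is within total variation distance $2/n$ of independent centered Gaussians with covariances $\Sigma_{\ell_i}$, where

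$$\Sigma_k=pPA_kP^\top,\qquad A_k=\frac{\Pi_k/d+\bar\rho^2\sigma^2I/D}{1+\bar\rho^2\sigma^2}.$$

Each $A_k$ has trace one and spectral norm at most $1/d$. Since $K\le d^{1/\varepsilon}$, Lemma 4.1 holds for all $A_k$ and all pairs simultaneously with probability $1-o(1)$.

On this event, $\|\Sigma_k-I\|_2\le p^{-\varepsilon/4}$. By (1) and $\bar\rho=1+o(1)$, we also have, uniformly over $k\ne l$,

$$\|\Sigma_k-\Sigma_l\|_F^2=(1+o(1))\,16(1+\varepsilon)^2\,\frac{1-\operatorname{aff}(\mathcal S_k,\mathcal S_l)^2/d}{1-a^2}\,\log n .$$

Thus (5) holds with $\gamma=\varepsilon/4$ and $\Lambda=40/(1-a^2)$. Condition (2) gives $n\ge p^{2+\gamma}$ for large $d$. Theorem 4.2 and Section 4.4 now prove the result with $c=\eta/16$. ∎

### A.5 Proof of Theorem 3.2

Extra rows can only help the estimator, and invertible row operations lose no information. We may therefore take $p=\lfloor(1-\varepsilon)p^*\rfloor$ and replace $P$ by a matrix $W$ with orthonormal rows. Note that $\log n\le p\le d^{1-\varepsilon}$. In this subsection, put

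$$A_k=\frac{\Pi_k/d+\sigma^2I/D}{1+\sigma^2},\qquad\Sigma_k=D\,WA_kW^\top .$$

Say that $W$ *confuses* a pair $k\ne l$ if

$$\max_{j\in\{k,l\}}\|\Sigma_j-I\|_2\le d^{-\varepsilon/4},\qquad\|\Sigma_k-\Sigma_l\|_F^2\le16(1-\varepsilon)\log n .$$

**Lemma A.7** (One confused pair prevents exact clustering). If $W$ confuses some pair, every estimator succeeds with probability $o(1)$, uniformly in $W$ and the arrangement.

*Proof.* Write $|\mu\wedge\nu|$ for the integral of the minimum of the densities of two measures. Let $\mu_j$ be the law of $\sqrt{D/(1+\sigma^2)}\,Wx$ for a point of label $j$, and let $\nu_j=\mathcal N(0,\Sigma_j)$.

*Step 1: overlap of the Gaussians.* After a linear change of variables, the precision matrices of $\nu_k$ and $\nu_l$ are $\operatorname{diag}(1+\lambda_i)$ and $\operatorname{diag}(1-\lambda_i)$. Here

$$\|\lambda\|_\infty=o(1),\qquad\|\lambda\|_2^2=(\tfrac14+o(1))\|\Sigma_k-\Sigma_l\|_F^2 .$$

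The geometric mean of the two densities is $\prod_i(1-\lambda_i^2)^{1/4}$ times the standard Gaussian density. Their log ratio at $g$ is $\mathcal L(g)=\sum_i(\operatorname{artanh}\lambda_i-\lambda_ig_i^2)$. For a standard Gaussian $g$,

$$\mathbb E|\mathcal L(g)|\le\sqrt2\|\lambda\|_2+\|\lambda\|_\infty\|\lambda\|_2^2=o(\log n).$$

Jensen's inequality gives

$$|\nu_k\wedge\nu_l|=\prod_i(1-\lambda_i^2)^{1/4}\,\mathbb Ee^{-|\mathcal L(g)|/2}\ge n^{-1+\varepsilon-o(1)}.$$

*Step 2: passing to the sphere.* Let $b$ consist of the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The matrix $WU_j$ factors through a $p\times d$ matrix with orthonormal rows. Hence $\mu_j$ is the law of a linear image of $b$ plus independent Gaussian noise. Replacing $b$ by $\mathcal N(0,I_p)$ in this representation gives $\nu_j$.

The density of $b$ is proportional to $(1-\|b\|_2^2/d)_+^{(d-p-2)/2}$. As a function of $r=\|b\|_2^2$, its log ratio to the standard Gaussian density has derivative $(p+2-r)/(2(d-r))$.

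Consider the shell $\Omega=\{|r-p|\le9\sqrt{p\log n}\}$. On $\Omega$, this log ratio varies by $O(p\log n/d)=o(\log n)$. Since $\|b\|_2^2$ has mean $p$ and variance at most $2p$, we have $\Pr[b\in\Omega]\ge1/2$. The density ratio is therefore at least $1/2$ somewhere on $\Omega$, and so at least $n^{-o(1)}$ everywhere on $\Omega$.

By (F1), the Gaussian mass outside $\Omega$ is at most $2n^{-2}$. Domination of measures is preserved by linear maps and by adding independent noise. Consequently

$$|\mu_k\wedge\mu_l|\ge n^{-o(1)}\big(|\nu_k\wedge\nu_l|-4n^{-2}\big)\ge n^{-1+\varepsilon-o(1)}.$$

*Step 3: all points.* The Bayes error for one label is at least $\beta:=|\mu_k\wedge\mu_l|/K$. The labeled observations are i.i.d., so all labels are recovered with probability at most $(1-\beta)^n$.

Naming the blocks of a correct partition at random recovers all labels with probability at least $1/K!$. Exact clustering therefore has probability at most

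$$K!\,(1-\beta)^n\le\exp\big(K\log K-n^{\varepsilon-o(1)}/K\big)=o(1),$$

because $K\le n^{\varepsilon/3}$. ∎

**Lemma A.8** (A uniform projection confuses a given pair). Suppose $\operatorname{aff}(\mathcal S_k,\mathcal S_l)=a\sqrt d$, and let $W$ be uniform among matrices with orthonormal rows. With probability $1-o(1)$,

$$\max_{j\in\{k,l\}}\|\Sigma_j-I\|_2\le5d^{-\varepsilon/3},\qquad\|\Sigma_k-\Sigma_l\|_F^2\le16(1-\varepsilon)^{3/2}\log n .\tag{13}$$

*Proof.* Write $\sqrt D\,W=(GG^\top/D)^{-1/2}G$, where $G\in\mathbb R^{p\times D}$ has i.i.d. standard Gaussian entries.

Let $A\in\{A_k,A_l,I/D\}$. For a fixed unit vector $x$, (F1) gives

$$\Pr\big[|x^\top GAG^\top x-1|>d^{-\varepsilon/3}\big]\le2\exp(-d^{1-2\varepsilon/3}/8).$$

A union bound over a $1/4$-net of size $9^p$ shows that $\|GAG^\top-I\|_2\le2d^{-\varepsilon/3}$ for all three matrices, with probability $1-o(1)$. This implies the first bound in (13).

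Put $B=A_k-A_l$ and $Z=\|GBG^\top\|_F$. By (1), $(p^*)^2\|B\|_F^2=16\log n$. Since $\operatorname{tr}B=0$, we have $\mathbb EZ^2=p(p+1)\|B\|_F^2$.

The gradient of $Z$ with respect to $G$ has norm at most $2\|GB\|_F$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le4p\|B\|_F^2$. Thus, with probability $1-o(1)$,

$$Z^2\le(1+o(1))\,16(1-\varepsilon)^2\log n .$$

Multiplying on both sides by $(GG^\top/D)^{-1/2}$ changes the Frobenius norm by a factor $1+o(1)$. This proves the second bound. ∎

**Proof of Theorem 3.2, case 1.** Rotate the arrangement by a uniform rotation $O$. The noise is rotation invariant, so this is equivalent to replacing $W$ by $WO$, which is uniform.

By Lemmas A.7 and A.8, the optimal success probability, averaged over $O$ and $P$, is $o(1)$. Some fixed $O$ does no better than this average.

**Proof of Theorem 3.2, case 2.** Take a pair of subspaces whose principal angles all have cosine $a$. Form the arrangement from $d^2$ independent uniform rotations of this pair.

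For subspaces from different copies, the squared affinity is a sum of $d$ terms. Each term is the squared norm of the projection of a uniform unit vector onto a $d$-dimensional subspace. By (F1), such a term exceeds $4d/D$ with probability $e^{-\Omega(d)}$. Since $4d/D\le a^2$, all affinities are at most $a\sqrt d$ with probability $1-o(1)$.

The matrices with orthonormal rows have a $d^{-2}$-net in spectral norm of size at most

$$(3d^2)^{pD}=\exp(o(d^2)).$$

For a fixed net point, Lemma A.8 and independence show that (13) fails for all $d^2$ copies with probability at most $2^{-d^2}$. Hence some arrangement satisfies the affinity bound and has, for every net point, a copy satisfying (13).

Here $\|DA_j\|_2=O(1)$. Moving $W$ by $d^{-2}$ therefore changes each $\Sigma_j$ by $O(d^{-3/2})$ in Frobenius norm. The slack in (13) absorbs this change, so every $W$ confuses some pair of this arrangement. Lemma A.7 completes the proof. ∎
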